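# Learning Regimes of Polynomial Networks: An All-Order Structure Theorem for Diagram Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagram expansions classify the large-size regimes of gradient flow by the leading monomials in the Taylor coefficients of the expected loss. There are infinitely many coefficients, and their leading monomials are known only for a few models. We prove a structure theorem for every model whose loss is a finite sum of index contractions of arrays with Gaussian initial entries. Arrays may be trainable or frozen, and sizes, variances, learning rates and multipliers are independent parameters. The theorem states that *finitely many arithmetic progressions determine the Pareto polyhedra of all orders exactly*. Consequently, every such model has finitely many phases once differences at finitely many orders are ignored. Its stable power-law scalings form a rational polyhedral cone, and they give finitely many large-size limits of expected gradient descent dynamics, with one classification serving all step counts. We compute this cone for linear autoencoders of any depth trained on finite Gaussian data. We also show that no algorithm computes it for all models.

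## 1 Introduction

**Motivation.** A large network has several dimensions and hyperparameters, and different joint scalings lead to different training dynamics. The kernel limit (Jacot et al., 2018) and the $\mu P$ limit (Yang & Hu, 2021) are two examples. One would like a full list.

Yarotsky et al. (2026) and Golikov et al. (2026a) approach this question by expanding the expected loss in time. Each coefficient $Y_s$ is a polynomial in the hyperparameters, and a scaling selects its leading monomials. For the shallow linear autoencoder, the candidates lie in a *Pareto polygon*. Its vertices are affine functions of $s$, with a dependence on parity, and its faces are the learning regimes. With tied weights and finite data, the polygon becomes a prism (Golikov et al., 2026b).

These results rest on model-specific counting, and it is not evident that a finite answer exists in general. Each single order has finitely many faces, but the classification involves all orders together. Larger diagrams could keep producing new leading terms, and the rescaled polygons could converge to a curved body. We prove that this never happens for polynomial models with Gaussian weights and data. Appendix A discusses related work.

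**Contribution and the structure of the paper.**

1. Sections 2 and 3 set up a diagram calculus for such models, allowing layerwise learning rates and frozen data.
2. The main result is Theorem 1 in Section 4. For every model and polynomial observable, the Pareto polyhedra of all orders come from finitely many arithmetic progressions.
3. Section 5 deduces a finite classification of regimes, both for the formal expansion (Corollary 1) and for actual gradient descent (Theorem 2). The classification is not computable in general (Theorem 3).
4. Section 6 finds all stable scalings of deep linear autoencoders with finite Gaussian data and unequal layers (Theorem 4). Depth, finite data and imbalance are three of the extensions left open by Golikov et al. (2026a).

## 2 The setting: GF for polynomial models

A model has integer *sizes* $n_1,\dots,n_r\ge1$ and finitely many arrays $W^c$. The length of each axis is one of the sizes. Initially all entries are independent, and those of $W^c$ are $\mathcal N(0,\sigma_c^2)$. Some arrays are *trainable*, with learning rate $\eta_c>0$. The others are *frozen* and can represent data or a teacher.

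A *diagram* is a product of array entries summed over all its indices, for example $\sum_{i,k}U_{ki}V_{ki}$. An index may occur any number of times. An *observable* is a finite sum of diagrams, each multiplied by a monomial in real *multipliers* $\gamma$. The loss $L$ is an observable, and the trainable arrays follow the gradient flow (GF)
$$\frac{dW^c}{dt}=-\eta_c\frac{\partial L}{\partial W^c}.$$

This covers the empirical and population square losses, on Gaussian inputs, of networks with polynomial activations, biases, skip connections, shared weights or linear attention. It also covers tensor decompositions and weight decay. The target may be an identity tensor or a random polynomial teacher.

Fix an observable $O$, such as the training or test loss, and put
$$Y_s=(-1)^s\,\mathbb E\Big[\frac{d^sO}{dt^s}(0)\Big],\qquad s\ge1 .$$
We regard $Y_s$ as a polynomial in the independent variables $z=(n,\sigma^2,\eta,\gamma)$. Thus we do not track cancellations that occur only at special values of the multipliers. Let $S_s$ be the set of exponent vectors of $Y_s$, and let $S=\bigcup_sS_s$. We assume $S\neq\emptyset$. The *order* of an exponent vector is its total degree in $\eta$, which equals $s$ on $S_s$.

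## 3 Loss evolution and diagram calculus

### 3.1 Diagrammatic representation

We need to remember how a merged diagram was assembled. A *block* is a copy of one term of $O$ or $L$. Its *legs* are its array factors, and the *color* of a leg is its array. A *gluing* $Z$ is a set of $|Z|$ blocks with the following data.

- Each leg is either *dynamic* or *Gaussian*. Only trainable colors can be dynamic.
- Some disjoint pairs of legs of the same color and kind are joined by edges. The remaining legs are *open*.
- The dynamic edges form a rooted spanning tree on the blocks. All non-root blocks are terms of $L$.

Gaussian edges may join any two blocks, or a block to itself. An edge identifies the indices of its two legs axis by axis, which partitions the indices into *classes*. A class is *inner* if it touches no open leg.

The tensor $T_Z$ has one axis for each axis of each open leg. Its entry vanishes unless axes in the same class take equal values. In that case it equals
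$$w_Z\prod_{\text{inner classes}}n .$$
Here $n$ is the size of the class, and $w_Z$ is the product of the multipliers of the blocks, of $\sqrt{\eta_c}$ for each dynamic leg, and of $\sigma_c$ for each Gaussian leg. Joining open legs corresponds to contracting tensors.

A gluing is *closed* if it has no open legs and its root is a term of $O$. Its tensor is then a monomial of order $|Z|-1$.

### 3.2 Loss expansion

We also consider gradient descent, $W^c_{k+1}=W^c_k-\eta_c\,\partial L(W_k)/\partial W^c$, and write $\Delta_k=\mathbb E[O(W_k)-O(W_0)]$.

**Lemma 1.** *$Y_s$ is a combination of the monomials $T_G$ of all closed gluings of order $s$, with positive coefficients. Also,*
$$\Delta_k=\sum_{G\ \mathrm{closed},\ |G|\ge2}(-1)^{|G|-1}m_{G,k}\,T_G,$$
*where the sum is finite, $m_{G,k}\ge0$, and $m_{G,k}>0$ for $k\ge|G|$.*

*Proof.* A time derivative replaces a factor $W^c$ by $-\eta_c\,\partial L/\partial W^c$. This attaches one block by a dynamic edge, and every rooted tree can be grown in this way. For gradient descent, substitute $W_k=W_0-\eta\sum_{i<k}\nabla L(W_i)$ recursively. This produces every tree of height at most $k$, with one minus sign per edge. In both cases Wick's formula then sums over all ways to add Gaussian edges. ∎

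### 3.3 Branches and links

We use two kinds of open gluings, both made of terms of $L$.

- A *branch* has exactly one open dynamic leg, located at its root.
- A *link* has exactly two open dynamic legs, both at its root. Its open legs are divided into *inputs* and *outputs*, with one dynamic leg in each group, so its tensor is a matrix.

Let $\|Z\|$ be the absolute value of $T_Z$ for a closed gluing, its Frobenius norm for a branch, and its operator norm for a link.

The tensor $T_Z$ factors over classes. In a branch, each non-inner class contributes a vector of norm $\sqrt n$. In a link, a class touching only inputs or only outputs also contributes a vector of norm $\sqrt n$, while a class touching both contributes a partial isometry. Hence every link $M$ satisfies
$$\|M\|=|w_M|\prod_{\text{inner}}n\prod_{\text{one-sided}}\sqrt n,\qquad T_MT_M^\top T_M=\|M\|^2\,T_M. \tag{1}$$

In all three cases $\|Z\|$ is a monomial in $|z|$. Let $e(Z)$ be its exponent vector, whose entries lie in $\frac12\mathbb Z$. For a link, $e(M)$ has order $|M|$. Write $u\preceq v$ if $v-u$ is nonnegative in the size coordinates and zero in the others.

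A non-root block $v$, together with its descendants and the edges among them, forms a branch $B_v$. If $w$ is a child of $v$, removing $B_w$ from $B_v$ leaves a link $M_{vw}$. Its inputs are the legs that were joined to $B_w$. We call $M_{vw}$ a *step* of the gluing.

The *type* $\tau(Z)$ records whether $Z$ is closed, a branch or a link. It also records the term at the root, the kinds of the root's legs, the Gaussian loops at the root, and the positions and roles of the open dynamic legs. There are finitely many types. A type determines the number of children of the root, and we order the children by the legs leading to them.

**Lemma 2.** *There are vectors $e_0(\tau)$ such that every closed gluing, branch or link satisfies*
$$e(Z)=e_0(\tau(Z))-d(Z)+\sum_{w\ \text{child of the root}}e(B_w) \tag{2}$$
*for some defect $d(Z)\succeq0$. Every step satisfies*
$$e(B_v)\preceq e(M_{vw})+e(B_w). \tag{3}$$

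*Proof.* Take the root block with its loops and with all other legs open. Let $e_0$ be the exponent of its Frobenius norm. We obtain $T_Z$ by contracting this tensor with the $T_{B_w}$ one at a time. Each contraction is a matrix product, so $\|Z\|\le\|T_Z\|_F\le |z|^{e_0}\prod_w\|B_w\|$.

Similarly, $T_{B_v}=T_{M_{vw}}T_{B_w}$ after reshaping, so $\|B_v\|\le\|M_{vw}\|\,\|B_w\|$.

In each inequality the two sides are monomials with the same non-size factors. Setting one size to $2$ and the others to $1$ compares the size exponents. ∎

### 3.4 Pumping

**Lemma 3.** *If $M$ and $Q$ are steps of a closed gluing $G$, then $e(G)+2x\,e(M)+2y\,e(Q)\in S$ for all integers $x,y\ge0$.*

*Proof.* Let $M=M_{vw}$. Detach its outputs and join them to the outputs of a second copy of $M$. Join the inputs of the second copy to the inputs of a third. Attach the outputs of the third copy where the original outputs were.

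The dynamic edges still form a spanning tree. By (1), the value is multiplied by $\|M\|^2$. Only branches rooted at strict ancestors of $v$ have changed, so the operation can be repeated. To use two steps, first pump the one whose upper block is closer to the root, breaking ties arbitrarily. The other step is then still present. ∎

## 4 Large scale limit

A *scaling* is a real vector $\alpha$ with nonnegative size coordinates. It describes the limit
$$z_j=(\zeta_j+o(1))\,a^{\alpha_j},\qquad a\to\infty,$$
with nonzero prefactors $\zeta_j$. Put $h_s(\alpha)=\max_{u\in S_s}\langle\alpha,u\rangle$, with $\max\emptyset=-\infty$. The maximizers are the *leading terms* of $Y_s$.

Let $\mathcal C=\{u:u\preceq0\}$. We define the *Pareto polyhedron* of order $s$ as
$$P_s=\operatorname{conv}(S_s)+\mathcal C .$$
Adding $\mathcal C$ hides monomials that have smaller powers of the sizes. The leading terms are the points of $S_s$ on the face of $P_s$ exposed by $\alpha$.

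**Theorem 1.** *For every model and observable of Section 2, there are finitely many arithmetic progressions*
$$A_i=\{u_i+xv_i:\ x=0,1,2,\dots\}\subseteq S,$$
*where each $v_i$ is zero or has positive order, such that for every $s\ge1$,*
$$P_s=\operatorname{conv}\Big(S_s\cap\bigcup_iA_i\Big)+\mathcal C .$$

Thus, for large $s$, the vertices of $P_s$ come from a finite list of affine functions of $s$, and this list depends periodically on $s$. There is no error term.

For the shallow autoencoder of Golikov et al. (2026a), with input size $p$ and width $H$, six progressions suffice. Omitting the factor $\eta^s$, they are
$$p^{s+2}H\sigma^{2s+4},\qquad p^2H^{s+1}\sigma^{2s+4},\qquad pH^s\sigma^{2s},$$
together with $pH\sigma^2$ for odd $s$, and $pH^2\sigma^4$ and $p^2H\sigma^4$ for even $s$.

The proof is in Appendix B and involves no counting. Equation (2) turns a gluing into a labelled tree, with all long-range Wick pairings absorbed into the defects. By Kruskal's tree theorem, any infinite family of such trees has a member that embeds in infinitely many others. Pumping this member produces competitors of exactly the same orders, which are eventually at least as large.

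## 5 Pareto polyhedra and learning regimes

**Phases.** Golikov et al. (2026b) put two scalings in the same formal phase when their leading terms agree at every order. They call a boundary between phases *persistent* when the leading terms differ at infinitely many orders.

The number of formal phases can be infinite. For the scalar loss $L=O=x^2+y^2$, we have $Y_s=4^s(\sigma_1^2\eta_1^s+\sigma_2^2\eta_2^s)$, and every $s$ contributes a new wall. Persistent distinctions, however, are always finite in number.

**Corollary 1.** *For every model and finite set of observables, there is a finite arrangement of rational hyperplanes with the following property. Any two scalings in the same cell have the same leading terms at all but finitely many orders.*

*Moreover, for each observable with infinitely many nonzero $Y_s$,*
$$\lambda(\alpha):=\limsup_{s\to\infty}\frac{h_s(\alpha)}s=\max_{i:\,v_i\ne0}\frac{\langle\alpha,v_i\rangle}{\operatorname{ord}v_i}.$$

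A cell is a set on which all the defining linear forms have constant signs. The natural inverse learning rate is $T=a^{\lambda(\alpha)}$, so its exponent is a maximum of finitely many rational linear forms.

**Gradient descent.** Call $\alpha$ *stable* if $h(\alpha):=\sup_sh_s(\alpha)$ is finite. The next theorem gives this notion a meaning that involves no formal series. Define the polyhedron
$$\Pi=\operatorname{conv}\{u_i\}+\operatorname{cone}\{v_i\}+\mathcal C .$$

**Theorem 2.** *The stable scalings form the rational polyhedral cone given by $\langle\alpha,v_i\rangle\le0$ for all $i$. Furthermore:*

1. *If $\alpha$ is stable and exposes the face $F$ of $\Pi$, then for every fixed $k$,*
$$a^{-h(\alpha)}\Delta_k\longrightarrow\Phi_{F,k}(\zeta).$$
*The polynomials $\Phi_{F,k}$ depend on $\alpha$ only through $F$, and they are nonzero for large $k$.*
2. *If $\alpha$ is not stable, fix the prefactors of the sizes and variances. For almost all prefactors of $\eta$ and $\gamma$, and for every $b$, we have $a^{-b}|\Delta_k|\to\infty$ for all sufficiently large $k$.*
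3. *If $O=L$, then $h(\alpha)=h_1(\alpha)$ for all stable $\alpha$, and $\Pi=P_1+\operatorname{cone}\{v_i\}$.*

The finitely many faces of $\Pi$ therefore list all stable limits of the expected observable, for all step counts together. Appendix C proves Corollary 1 and Theorem 2.

**Computability.** The proof of Theorem 1 gives no bound on the orders at which the progressions start or on their periods. This cannot be repaired.

Fix a finitely presented group with unsolvable word problem (Novikov, 1955; Boone, 1959), with nonempty cyclically reduced relators $r_j$. Assign an $n\times n$ matrix to each generator and its transpose to the inverse generator. Each word $w$ then defines a linear network $w(W)$ with shared weights. With one more scalar weight $y$, put
$$L_w=\sum_j\|r_j(W)-I\|_F^2+\big(y\operatorname{Tr}w(W)\big)^2 .$$

**Theorem 3.** *Let $w$ be a nonempty reduced word and $O=L_w$. The scaling with $n=a$, all variances $1/n$ and all learning rates $1$ is stable if and only if $w\ne1$ in the group. Hence no algorithm decides stability, or computes the progressions of Theorem 1, for all models.*

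The proof is in Appendix D.

## 6 Exact solution for the stable cone of deep autoencoders

Let $m\ge2$ and $f=W_m\cdots W_1$, where $W_l\in\mathbb R^{n_l\times n_{l-1}}$ and $n_0=n_m=p$. Layer $l$ has variance $\sigma_l^2$ and learning rate $\eta_l$. Let $X\in\mathbb R^{p\times N}$ be frozen and standard Gaussian, and take
$$O=L=\frac1{2N}\|fX-X\|_F^2 .$$
Fixing the multipliers in this way causes no cancellation, because the negative term of $L$ occurs an even number of times in every closed gluing.

Add a *data level* $m+1$ and define
$$n_{m+1}=\kappa_{m+1}=\nu=\min(N,p),\qquad \kappa_l=\frac{\eta_l}{\sigma_l^2}\ \ (l\le m),\qquad \Omega=\prod_{l=1}^m\sigma_l^2\prod_{k=0}^mn_k .$$
For $1\le l<l'\le m+1$, put
$$\rho_{ll'}=\frac{\kappa_l\,\kappa_{l'}\,\Omega}{\nu\,\min_{k\in[l,l')}n_k\;\min_{k\notin[l,l')}n_k}, \tag{4}$$
where $k$ ranges over $\{0,\dots,m+1\}$. Arrange the levels on a circle. Two layers cut it into two arcs, and each arc contributes its narrowest level to (4).

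**Theorem 4.** *A scaling of the deep autoencoder is stable if and only if every $\rho_{ll'}$ is $O(1)$. Its natural inverse learning rate is therefore*
$$T\asymp\max\Big(\max_{l\le m}\rho_{l,m+1},\ \max_{l<l'\le m}\sqrt{\rho_{ll'}}\Big).$$

The proof is in Appendix E. By Theorem 2(3), these inequalities and the single coefficient $Y_1$ determine $\Pi$, and hence all stable regimes.

For $m=2$, equal variances and unit learning rates, the formula reduces to
$$T\asymp\max(1,\,p/N)\cdot\max(1,\,p\sigma^2,\,H\sigma^2).$$
The second factor gives the three time scales of the Pareto polygon. The first multiplies this triangle by a segment. The result is a prism, the shape that Golikov et al. (2026b) found for tied weights.

## 7 Discussion

**Summary.** Vertices that move affinely and periodically with the order are a general feature of polynomial models with Gaussian weights and data. This yields a finite classification of persistent phases and of stable gradient descent limits. The stable cone is explicit for deep linear autoencoders and uncomputable in general.

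**Future work.** We do not sum the time series or prove that it converges to the GF trajectory. Theorem 2 keeps $k$ fixed as $a\to\infty$, so it does not describe later stages of training, such as escape from a saddle. Non-polynomial activations also remain open. It would be useful to identify broad classes of architectures for which links with one block determine stability, as they do in Theorem 4.

## A Literature overview

**Classifications of limits.** Golikov (2020) and Yang & Hu (2021) classify power-law parameterizations of fully connected networks as a single width grows. They allow non-polynomial activations but fix the input dimension and the data. Chaintron et al. (2026) study a joint limit of several dimensions for residual networks. Dyer & Gur-Ari (2020) bound correlation functions of wide networks using Feynman diagrams.

The closest works are Yarotsky et al. (2026) and Golikov et al. (2026a,b). The merging calculus, the Pareto viewpoint and the notions of phase and persistence are theirs. They determine the leading terms for identity tensor decomposition and for shallow autoencoders.

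**Random tensors.** Finding the optimal large-$N$ scaling of an interaction is a static analogue of our stability problem (Bonzom, 2016). Gluing a diagram to its mirror image is a familiar device in that setting (Ferrari et al., 2017).

**Combinatorial tools.** Rooted-tree expansions of differential equations are classical (Butcher, 1963). Pumping of derivation trees goes back to formal language theory (Parikh, 1966), and Leroux (2011) combines pumping with well-quasi-orders for vector addition systems. Here Wick pairings can join arbitrarily distant parts of the tree. Lemmas 2 and 3 are what make these tools applicable.

## B Proof of Theorem 1

### B.1 Embeddings

Let $Z$ be a closed gluing or a link. Label its root by $(\tau(Z),d(Z))$ and every other block $v$ by $(\tau(B_v),d(B_v))$. Put $(\tau,d)\le(\tau',d')$ if $\tau=\tau'$ and $d\preceq d'$. There are finitely many types, and defects lie in $(\frac12\mathbb Z_{\ge0})^r$. By Dickson's lemma, the labels are well-quasi-ordered.

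An *embedding* $Z\sqsubseteq Z'$ is an injection $\varphi$ of blocks that does not decrease labels and sends the $i$-th child of each $v$ into the subtree of the $i$-th child of $\varphi(v)$. It maps root to root, because root types occur nowhere else. We use the following form of the tree theorem.

**Tree theorem** (Higman, 1952; Kruskal, 1960). *Consider finite ordered rooted trees with labels in a well-quasi-order, where comparable labels imply equal numbers of children. Every infinite sequence of such trees has an infinite subsequence in which each tree embeds in all later ones.*

Given an embedding, let $w$ be the $i$-th child of $v$, and let $w'$ be the $i$-th child of $\varphi(v)$. The steps of $Z'$ along the path from $w'$ down to $\varphi(w)$ are called *skipped*. Different $w$ give disjoint paths.

**Lemma 4.** *If $Z\sqsubseteq Z'$, then*
$$e(Z')\preceq e(Z)+\sum_{M\ \text{skipped}}e(M).$$

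*Proof.* We show, from the leaves upward, that for each non-root block $v$ of $Z$,
$$e(B_{\varphi(v)})\preceq e(B_v)+\sum_{M\ \text{skipped below}\ \varphi(v)}e(M).$$
Apply (2) at $v$ and at $\varphi(v)$. The types agree, and the defect at $\varphi(v)$ is at least as large. For corresponding children $w$ and $w'$, repeated use of (3) bounds $e(B_{w'})$ by $e(B_{\varphi(w)})$ plus the exponents of the skipped steps between them. The induction hypothesis at $w$ then gives the claim. The same computation at the root proves the lemma. ∎

### B.2 The progressions

Let $\mathcal F_j$ be the following finite family. For each closed gluing $G$ with $2\le|G|\le j$, it contains the constant progression $\{e(G)\}$ and all progressions
$$\{e(G)+2y\,e(Q)+2x\,e(M):\ x\ge0\},$$
where $M,Q$ are steps of $G$ and $0\le y\le j$. By Lemmas 1 and 3, these progressions lie in $S$.

We claim that some $\mathcal F_j$ contains a leading term of every nonzero $Y_s$ for every scaling. This implies the theorem, because the two polyhedra in its statement then have the same support function.

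Suppose the claim fails. For each $j$ there are then a scaling $\alpha^j$ and a closed gluing $G_j$ of order $s_j\ge1$ such that
$$\langle\alpha^j,e(G_j)\rangle>\langle\alpha^j,u\rangle\quad\text{for every point $u$ of order $s_j$ in }\mathcal F_j. \tag{5}$$
In particular, $|G_j|>j$. Blocks have boundedly many legs, so the heights of these trees tend to infinity. We discard the finitely many $G_j$ that have no steps.

**Normalizing time.** Adding a constant to all $\eta$-coordinates of $\alpha^j$ preserves (5), since both sides have the same order. Every link has positive order. We can therefore choose the constant so that
$$\max_{M\ \text{step of}\ G_j}\langle\alpha^j,e(M)\rangle=0. \tag{6}$$
Let $M_j$ be a step attaining this maximum.

**Finding a common step.** Choose a deepest leaf of $G_j$. Let $Q_{j,1},Q_{j,2},\dots$ be the steps on the path from this leaf toward the root. The subtree at the $t$-th ancestor of a deepest leaf has height $t$. For fixed $t$, there are thus only finitely many possibilities for $Q_{j,t}$ up to isomorphism. After a diagonal extraction, for every $t$ the step $Q_{j,t}$ equals a fixed link $Q_t$ for all large $j$.

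The tree theorem gives $t_0<t_1<\cdots$ with $Q:=Q_{t_0}\sqsubseteq Q_{t_i}$ for all $i$. For large $j$, every step inside $Q_{t_i}$ is a step of $G_j$. Lemma 4 and (6) now give
$$\langle\alpha^j,e(Q_{t_i})\rangle\le\langle\alpha^j,e(Q)\rangle\le0\qquad\text{for each $i$ and all large $j$.} \tag{7}$$
Pass to a subsequence in which $Q$ is a step of every $G_j$ and all $s_j$ are congruent modulo $2|Q|$.

**Finding a smaller gluing.** Enrich the labels of $G_j$ with two marks. Flag the chosen leaf. Flag also the upper block of $M_j$, and append $(\tau(M_j),d(M_j))$ to its label. Require comparable labels to have equal flags, and compare the appended pairs as before. The labels remain well-quasi-ordered.

By the tree theorem, we may assume that the first gluing $G$ of the sequence embeds in all later $G_j$, preserving the marks. Let $M$ be the marked step of $G$. Each embedding restricts to $M\sqsubseteq M_j$. By Lemma 4 and (6),
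$$\langle\alpha^j,e(M)\rangle\ge\langle\alpha^j,e(M_j)\rangle=0. \tag{8}$$

The embedding also sends the flagged leaf to the flagged leaf. Hence all but at most $|G|$ steps on the chosen path of $G_j$ are skipped. For large $j$, at least $2|M|$ of the skipped steps are therefore among
$$Q_{t_1},\dots,Q_{t_{|G|+2|M|}}.$$
All other skipped steps contribute nonpositively by (6). Lemma 4 and (7) yield
$$\langle\alpha^j,e(G_j)\rangle\le\langle\alpha^j,e(G)\rangle+2|M|\,\langle\alpha^j,e(Q)\rangle. \tag{9}$$

**Matching the order.** Let $s$ be the order of $G$. By the congruence, we can write
$$s_j-s=2|Q|\,(x|M|+y),\qquad x\ge0,\quad 0\le y<|M|.$$
The point
$$u=e(G)+2x|Q|\,e(M)+2y\,e(Q)$$
has order $s_j$ and belongs to a progression of $\mathcal F_j$ once $j\ge|G|$. By (7) and (8), $\langle\alpha^j,u\rangle$ is at least the right-hand side of (9). This contradicts (5). ∎

## C Proofs of Corollary 1 and Theorem 2

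*Proof of Corollary 1.* For $v_i\ne0$, put $\bar v_i=v_i/\operatorname{ord}v_i$ and $\bar u_i=u_i-(\operatorname{ord}u_i)\bar v_i$. For large $s$, the progression $A_i$ has a point of order $s$ exactly when $s\equiv\operatorname{ord}u_i\pmod{\operatorname{ord}v_i}$. That point is $\bar u_i+s\bar v_i$. This gives the formula for $\lambda$.

Take the hyperplanes orthogonal to the nonzero differences $\bar v_i-\bar v_j$ and $\bar u_i-\bar u_j$, together with the coordinate hyperplanes of the sizes. Two scalings in one cell rank the points $\bar u_i+s\bar v_i$ identically for all large $s$. They also expose the same face of $\mathcal C$. By Theorem 1, they expose the same face of $P_s$. For several observables, take the union of the arrangements. ∎

*Proof of Theorem 2.* By Theorem 1, $h(\alpha)=\sup_{i,x}\langle\alpha,u_i+xv_i\rangle$. This identifies the stable cone and shows that $h$ is the support function of $\Pi$.

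(1) By Lemma 1, $\Delta_k$ is a polynomial with exponents in $S\subseteq\Pi$. After division by $a^{h(\alpha)}$, exactly the terms on $F$ survive. The face $F$ contains some $u_i$, and this monomial occurs in $\Delta_k$ for large $k$.

(2) The sign of each term of $\Delta_k$ is determined by its order. Substituting positive prefactors for the sizes and variances therefore causes no cancellation. The leading part of $\Delta_k$ is a nonzero polynomial in the remaining prefactors, and almost every choice avoids its zeros for all large $k$ simultaneously. Every element of $S$ occurs in $\Delta_k$ for large $k$, so the leading exponent tends to infinity with $k$.

(3) We first show that, when $O=L$, stability implies
$$\langle\alpha,e(M)\rangle\le0\qquad\text{for every link }M. \tag{10}$$
Join $2q$ copies of $M$ in a ring, alternately along inputs and outputs. The value is $\operatorname{Tr}(T_M^\top T_M)^q\ge\|M\|^{2q}$. Declaring one dynamic edge of the ring to be Gaussian gives a closed gluing and multiplies the value by a fixed factor $\sigma_c^2/\eta_c$. Letting $q\to\infty$ proves (10).

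Now cut a closed gluing $G$ along a dynamic edge, also opening the Gaussian edges between the two sides. This gives two branches with $|T_G|\le\|B\|\,\|B'\|$. By (3) and (10), each of them has exponent at most $\langle\alpha,e(B_0)\rangle$ for some branch $B_0$ with one block. Two copies of $B_0$ form a closed gluing of order $1$ and value $\|B_0\|^2$. Hence $\langle\alpha,e(G)\rangle\le h_1(\alpha)$.

Thus $h=h_1$ on the stable cone, and the two polyhedra have the same support function. ∎

## D Proof of Theorem 3

The nonconstant terms of $L_w$ are multiples of $\operatorname{Tr}r_j$, $\operatorname{Tr}(r_jr_j^{-1})$ and $y^2(\operatorname{Tr}w)^2$. Consider a closed gluing with $V$ blocks of the first two kinds, $b$ blocks of the third kind, $E$ matrix edges and $C$ index classes. It has $b$ edges of color $y$, and $V+b-1$ of all its edges are dynamic. Its power of $n$ is
$$C-(E+b)+(V+b-1)=C-E+V-1 .$$

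Draw each trace as a polygon whose sides are labelled by generators and directed from row index to column index. The matrix edges glue the $V+2b$ polygons into closed surfaces, whose vertices are the index classes. Suppose component $i$ has Euler characteristic $\chi_i$ and contains $b_i$ of the $2b$ polygons labelled $w$. The power of $n$ equals
$$\sum_i(\chi_i-b_i)-1. \tag{11}$$

**Suppose $w\ne1$.** If $b=0$, there is one component, and (11) is at most $1$. If $b\ge1$, connectedness of the gluing forces $b_i\ge1$ for every $i$. A positive summand would then require a sphere with exactly one $w$-polygon. Removing that polygon leaves a simply connected complex whose faces have boundary words that are trivial in the group. This would give $w=1$. Hence (11) is at most $-1$, and the scaling is stable.

**Suppose $w=1$.** By van Kampen's lemma (Lyndon & Schupp, 1977, Chapter V), there is a finite, connected, simply connected planar complex with boundary word $w$ and faces labelled by relators. Adding the outer face gives a sphere with one $w$-polygon.

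Take $b$ blocks of the third kind and join their $y$-legs in a ring. Complete each of their $2b$ traces to such a sphere, and declare any spanning tree of the blocks dynamic. Then (11) equals $2b-1$, which is unbounded. ∎

## E Proof of Theorem 4

Stability depends only on exponents, so we set all prefactors to one. The relevant blocks are $D=\|fX\|_F^2$ and $R=\operatorname{Tr}(X^\top fX)$, each with multiplier $1/N$.

Place the levels $0,\dots,m+1$ on a circle, with layer $l$ between levels $l-1$ and $l$. Layers $0$ and $m+1$ are adjacent to the data level and correspond to the two factors $X$ in $R$.

### E.1 Necessity

By (10), it suffices to realize (4) by links. Assume first that $N\le p$. Let $j\in[l,l')$ and $j'\notin[l,l')$ attain the two minima in (4).

For $l'\le m$, take one block $R$ with dynamic legs $W_l$ and $W_{l'}$. The indices at levels $j,j'$ cut its cycle into two paths. Use the legs on one path as inputs and those on the other as outputs. Only these two indices are two-sided, so (1) gives $\|M\|^2=\rho_{ll'}$.

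For $l'=m+1$, view $D$ as two copies of the chain $X,W_1,\dots,W_m$, joined at both ends. Make both legs $W_l$ dynamic. Leave the layers between $j'$ and $j$ open, as inputs in one copy and outputs in the other. Pair all remaining layers across the copies. Each level other than $j,j'$ has one inner class or two one-sided classes, so $\|M\|=\rho_{l,m+1}$.

If $N>p$, choose $j'\neq m+1$ and pair the two legs $X$ with each other. The data class is then inner and cancels the multiplier $1/N$. The same constructions give (4) with $\nu=p$.

### E.2 Counting index classes

Each block has one data index and one factor $1/N$. Every closed gluing thus contains a nonpositive power of $N$. Lowering $N$ to $p$ can only increase its value and does not change (4). For sufficiency we may therefore assume $N\le p$.

Consider a closed gluing of order $s\ge1$ with $s_D$ blocks $D$ and $s_R$ blocks $R$. Each trainable layer has $2s_D+s_R$ legs. Hence $s_R$ is even, and each such layer has $\mu=s_D+s_R/2$ edges.

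For $1\le l\le m$, let $t_l$ be the number of dynamic edges in layer $l$. Put $t_0=0$, $t_{m+1}=s_D$ and $g_l=\mu-t_l$. Then
$$0\le t_l\le\mu,\qquad\sum_lt_l=2\mu-1,\qquad g_0+g_{m+1}=s+1 .$$
The last number is the number of edges of color $X$.

Let $\Gamma$ be the graph whose nodes are the index classes and whose edges are the Gaussian edges. It is connected. Indeed, $D$ and $R$ are cycles, each dynamic edge merges two cycles into one, and $\Gamma$ is a quotient of the resulting cycle.

For $x\ge0$, let $A=A_x=\{k:\log n_k>x\}$, and let $c(A)$ count the classes of size greater than $e^x$. The set $A$ contains both or neither of the levels $0,m$. It contains both if it contains $m+1$.

For a maximal arc $I$ of a proper subset $A$, let $t(I)$ and $g(I)$ be the sums of $t_l$ and $g_l$ over the $|I|+1$ layers touching $I$.

**Lemma 5.** *If $A$ is the whole circle, then $c(A)\le\mu m+2$. Otherwise,*
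$$c(A)\le\sum_I\min\big(\mu|I|,\,g(I)\big)=\mu|A|-\sum_I\big(t(I)-\mu\big)_+ .$$

*Proof.* The connected graph $\Gamma$ has $\sum_lg_l=\mu m+1$ edges, which gives the first claim. Now let $A$ be proper.

*Case $m+1\notin A$.* Refine the classes by ignoring the identifications made by $X$-edges. Each level $k\le m$ has at most $\mu$ refined classes, since every one contains an end of one of the $\mu$ edges of layer $\max(k,1)$. This gives the bound $\mu|I|$.

Form a graph from the refined classes at levels $0,\dots,m$ and the Gaussian $W$-edges. Add one node, joined once to each of these classes that carries an $X$-leg. There are at most $g_0$ such classes at level $0$. At level $m$, each such class contains an $R$-index, and hence at least two, because its $W_m$-legs are paired. So there are at most $s_R/2=g_{m+1}$ of them.

This graph is also a quotient of the merged cycle, so it is connected. Root a spanning tree at the added node. The classes over $I$ have distinct parent edges, all in layers touching $I$. This gives the bound $g(I)$.

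*Case $m+1\in A$.* Rooting a spanning tree of $\Gamma$ at a class outside $A$ gives the bound $g(I)$. Hidden levels still have at most $\mu$ classes each. It remains to show that levels $m,m+1,0$ have at most $3\mu$ classes together.

Consider the subgraph formed by these classes and the $s+1$ edges of color $X$. Before gluing, each $D$ supplies two connected pieces of this subgraph and each $R$ supplies one. An $R$-piece carries one $W_1$-leg, while a $D$-piece carries zero or two. These legs are paired within components, so every component contains an even number of $R$-pieces.

There are thus at most $2s_D+s_R/2$ components. The number of nodes is at most $s+1+2s_D+s_R/2=3\mu$. ∎

### E.3 Sufficiency

The value of the gluing is
$$|T_G|=\omega\exp\int_0^\infty c(A_x)\,dx,\qquad \omega=N^{-(s+1)}\prod_{l=1}^m\kappa_l^{t_l}\sigma_l^{2\mu}.$$

Place $t_l$ tokens on each layer $l$. Add one more on a layer $l_*\in\{1,\dots,m\}$ with $t_{l_*}<\mu$. Such a layer exists because $m\ge2$. List the token positions as $l_1\le\dots\le l_{2\mu}$ and pair $l_i$ with $l_{i+\mu}$.

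No layer holds more than $\mu$ tokens, so each pair consists of distinct layers and cuts the circle into two arcs. By (4),
$$\prod_{i=1}^\mu\rho_{l_il_{i+\mu}}=\kappa_{l_*}\,\omega\exp\int_0^\infty c^*(A_x)\,dx ,$$
where $c^*(A)$ is $\mu|A|$ minus the number of these $2\mu$ arcs contained in $A$.

For the whole circle, $c^*=\mu m$. For a proper subset, a maximal arc touched by $t$ tokens contains exactly $(t-\mu)_+$ of the $2\mu$ arcs. The added token touches at most one maximal arc. Lemma 5 therefore gives $c(A_x)\le c^*(A_x)+2$. Both counts vanish for $x\ge\log\max_kn_k$, so
$$|T_G|\le\frac{\max_kn_k^2}{\min_{l\le m}\kappa_l}\;\prod_{i=1}^\mu\rho_{l_il_{i+\mu}} .$$
If every $\rho_{ll'}$ is $O(1)$, the exponent of the right-hand side is bounded independently of $G$. The scaling is stable.

Finally, dividing all learning rates by $T$ divides $\rho_{l,m+1}$ by $T$ and the other $\rho_{ll'}$ by $T^2$. This gives the formula for $T$. ∎
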